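# Near-Tight Regret Bounds for Mobility Management Against Ranking Experts under I.I.D. Base Station Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Tekin and van der Schaar proposed ranking experts as a benchmark for mobility management when $N$ small base stations turn on and off independently. Such an expert keeps one preference order for each station it may currently be using. We determine, up to logarithmic factors in $N$ and $T$, the minimax regret over $T$ slots against the best ranking expert in hindsight. Service energies are oblivious and lie in $[0,1]$, feedback is bandit, a handover costs $E_s\in[0,1]$, and $T$ exceeds an absolute constant. In the worst case over activity probabilities that are within a factor $\kappa$ of one another, and that may depend on $N$ and $T$, the regret is

$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{dT}+(E_sd)^{1/3}T^{2/3}\big\}\Big),\qquad d=N^2\min\{\kappa,N\}.$$

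Thus the known $N^{3/2}\sqrt T$ bound is nearly optimal for free handovers, and a handover cost adds a term $E_s^{1/3}NT^{2/3}$. Independent activity can be as hard as any on/off schedule fixed in advance, which is false for rankings without memory. The lower bound builds a programmable delay line out of randomly active stations. For the contextual regret of the same authors, with known activity probabilities, we show that the bound $N^2\sqrt{T\log N}$ improves to $O(N\sqrt{T\log N})$. This is optimal within $O(\sqrt{\log N})$ for $N\ge3$ and $T\ge N^2$.

## I. Introduction

In an ultra-dense network, a user equipment (UE) can be served by many small base stations (SBSs). Their energy consumption is hard to model, their owners switch them on and off, and every handover has a cost. A protocol that learns which SBS to use is practical only if its loss grows moderately with the number $N$ of SBSs. This paper asks how fast that loss must grow.

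Shen, Tekin and van der Schaar [1] formulated the problem as a non-stochastic bandit with handover costs and i.i.d. SBS activity. They introduced *ranking experts*, whose preference order depends on the previously selected SBS. Their Theorem 4 states a regret bound of $2N\sqrt{TN\log N}$ against the best such expert. Their Theorem 5 bounds a related contextual regret by $2N^2\sqrt{T\log N}$. Neither comes with a lower bound.

The first bound needs a correction when handovers are costly, because its proof treats the handover charge as an oblivious loss. If all SBSs are always on, the lower bound of Dekel, Ding, Koren and Peres [2] already gives regret $\tilde\Omega(N^{1/3}T^{2/3})$ for unit handover cost. Batching [3] nearly attains this rate against a fixed SBS, and Gan [4] determined the exact logarithmic factor. These results leave the dependence on $N$ open for ranking experts, with or without a handover cost.

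The sleeping bandit literature suggests that i.i.d. activity should help. Against a single ranking and without handover costs, Kleinberg, Niculescu-Mizil and Sharma [5] proved that adversarial activity gives regret $\tilde\Theta(N\sqrt T)$. Under i.i.d. activity, studied in [6] and [7], Schneider and Zimmert [8] obtained $\tilde O(\sqrt{NT})$. The lower bound of [5] turns an SBS off after it has been the best one, and general lower bounds for expert advice, such as [9], design the advice freely. Neither device is available when the experts are prescribed and activity is independent of the energies. The hardness result of [10] for stateful policies does not apply either. It relies on hidden states, whereas the UE can compute the state of every ranking expert.

We show that one slot of memory in the benchmark removes the worst-case advantage of i.i.d. activity. Table I compares the results.

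**Table I.** Worst-case regret for $T\ge N^3$, with logarithmic factors omitted.

| Work | Benchmark | Activity | Handover cost | Regret |
|---|---|---|---|---|
| [2]–[4] | fixed SBS | always on | $1$ | $N^{1/3}T^{2/3}$, tight |
| [5] | one ranking | adversarial | $0$ | $N\sqrt T$, tight |
| [8] | one ranking | i.i.d. | $0$ | $\sqrt{NT}$, tight |
| [1] | ranking expert | i.i.d. | $0$ | $N^{3/2}\sqrt T$, upper bound |
| This work | ranking expert | i.i.d., equal probabilities | $E_s$ | $N\sqrt T+E_s^{1/3}N^{2/3}T^{2/3}$, tight |
| This work | ranking expert | i.i.d. | $E_s$ | $N^{3/2}\sqrt T+E_s^{1/3}NT^{2/3}$, tight |

Our contributions are the following.

- We construct an i.i.d. network in which one ranking expert, chosen in hindsight, reaches a constant fraction of $\tilde\Omega(N^2)$ successive random targets. Each target is drawn from $\Omega(N)$ SBSs. This construction is the main new ingredient.
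- We determine the worst-case regret, up to logarithmic factors, for every bound $\kappa$ on the ratio of the activity probabilities. The upper bound combines EXP4 [11] and batching [3] with a proof that only a short prefix of each ranking is needed.
- We show that the worst-case contextual regret is $\tilde\Theta(N\sqrt T)$ when the probabilities are known, $N\ge3$ and $T\ge N^2$.

Section II gives the model and Section III the main bounds. Section IV describes the hard networks, Section V treats the contextual regret, and Section VI concludes. All proofs are in the appendices.

## II. System Model

### A. Network Model

There are $N\ge2$ SBSs and $T\ge2$ slots. SBS $a$ is active in each slot with probability $p_a\in(0,1]$, independently across SBSs and slots. Let $\mathcal N_t$ be the active set in slot $t$. The *spread* of the vector $p$ is $p_{\max}/p_{\min}$.

The UE starts at a known SBS $a_0$. In slot $t$ it sees $\mathcal N_t$, selects $a_t\in\mathcal N_t$ and pays

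$$E_t(a_t)+E_s\mathbf 1\{a_t\ne a_{t-1}\}.$$

It observes only its own payment. The service energies $E_t(a)\in[0,1]$ are arbitrary, but are fixed before the activity is drawn. The horizon and the handover cost $E_s\in[0,1]$ are known. Dividing all costs by $1+E_s$ gives the normalization of [1]. If $\mathcal N_t$ is empty, the UE and every expert keep their SBS and pay nothing.

### B. Ranking Experts and Regret

For a ranking $\sigma$ of the SBSs, let $\sigma(S)$ be the highest-ranked element of $S$.

**Definition 1** ([1]). A *ranking expert* $e$ consists of a ranking $\sigma_{e,b}$ for every SBS $b$. Its path is $a^e_0=a_0$ and $a^e_t=\sigma_{e,a^e_{t-1}}(\mathcal N_t)$. The set of all ranking experts is $\mathcal E$.

Write $\mathrm{cost}(\cdot)$ for the total payment along a path. As in [1], the regret is

$$R=\mathbb E\Big[\mathrm{cost}(a_1,\dots,a_T)-\min_{e\in\mathcal E}\mathrm{cost}(a^e_1,\dots,a^e_T)\Big].$$

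The minimum is inside the expectation, so the best expert may depend on the realized activity. Our lower bounds use this.

Throughout, $\log$ has base two and $c$ denotes positive absolute constants. We put

$$d=N^2\min\{\kappa,N\},\qquad G(x,u)=\min\Big\{u,\ \sqrt{xu}+(E_sx)^{1/3}\Big(\frac u{\log T}\Big)^{2/3}\Big\}.$$

## III. Minimax Regret Against Ranking Experts

### A. The Lower Bound

**Theorem 1.** *There are absolute constants $c,T_0>0$ such that, for all $N\ge2$, $T\ge T_0$ and $\kappa\ge1$, some vector $p$ of spread at most $\kappa$ has the following property. For every $E_s\in[0,1]$ and every algorithm, some energy sequence forces*

$$R\ge c\,G\big(d/\log^4N,\ T\big).$$

*This holds even if the algorithm is given $p$ and all of $\mathcal N_1,\dots,\mathcal N_T$ in advance. For $\kappa=1$, the bound improves to $c\,G(N^2,T)$.*

*Proof.* See Appendix D, which uses the networks of Section IV.

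### B. The Batched Ranking Expert Algorithm

Let $\mathcal E_\nu$ be the set of experts whose rankings list the SBSs in increasing order of index after position $\nu$. Then $|\mathcal E_\nu|\le N^{\nu N}$ and $\mathcal E_N=\mathcal E$. Given $\nu$ and a bound $\mu$ on the expected number of active SBSs, set

$$V=\mu\nu N\ln N,\qquad \tau=\max\big\{1,\lceil(E_s^2T/V)^{1/3}\rceil\big\},\qquad \eta=\sqrt{\frac{\nu N\ln N}{2\tau\mu T}}.$$

**Algorithm 1.** Divide the slots into batches of length $\tau$, the last possibly shorter. In batch $l$:

1. Draw $e_l\in\mathcal E_\nu$ from $q_l(e)\propto\exp\big(-\eta\sum_{j<l}Y_j(e)\big)$.
2. In each slot with $\mathcal N_t\neq\emptyset$, advance every expert along its own path and select $a_t=a_t^{e_l}$. With $P_t(a)=\sum_eq_l(e)\mathbf 1\{a^e_t=a\}$, put
$$X_t(e)=\frac{E_t(a_t)\mathbf 1\{a^e_t=a_t\}}{P_t(a_t)}+E_s\mathbf 1\{a^e_t\ne a^e_{t-1}\}.$$
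3. Let $Y_l(e)$ be the sum of $X_t(e)$ over these slots.

### C. Finite-Time Performance Analysis

**Theorem 2.** *Algorithm 1 satisfies*

$$R\le3\sqrt{VT}+4(E_sV)^{1/3}T^{2/3}+1$$

*in each of the following cases.*

*(a) The activity sequence is arbitrary but fixed in advance, and $\nu=\mu=N$. Here $V=N^3\ln N$.*

*(b) The activity is i.i.d. with spread at most $\kappa$, $\mu=Np_{\max}$, and $\nu=\min\{N,\,1+\lceil4\ln(NT)/p_{\min}\rceil\}$. Here $V\le N^2\min\{N,6\kappa\ln(NT)\}\ln N$.*

*Proof.* See Appendix E.

Since $R\le2T$ always, Theorems 1 and 2(b) give the rate in the abstract. Three consequences follow.

First, when $E_s=0$ and $T\ge\max\{N^3,T_0\}$, the bound in [1, Theorem 4] can be improved by at most a factor $O(\log^{5/2}N)$. When $E_s>0$, the term that must be added is $\tilde\Theta(E_s^{1/3}NT^{2/3})$. This is $N^{2/3}$ times the rate against a fixed SBS.

Second, for $\kappa\ge N$, Theorem 1 matches Theorem 2(a). The worst i.i.d. activity is therefore as hard, up to logarithms, as the worst on/off schedule fixed in advance.

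Third, the worst-case regret is linear for $T_0\le T\le d/\log^4N$. Learning thus needs about $N^2$ slots when all SBSs have the same activity probability, as in the simulations of [1], and about $N^3$ slots in general.

## IV. Hard Networks

### A. From Tracking to Regret

As in [5] and [9], we split the horizon into independent bandit games. The difficulty is to make a single expert do well in many of them.

Fix $n\ge2$ SBSs $w_1,\dots,w_n$, called *candidates*, and disjoint *windows* $I_1,\dots,I_M$ of $L$ consecutive slots each. Draw *targets* $\chi_1,\dots,\chi_M$ uniformly from the candidates, independently of each other and of the activity. A path *hits* in slot $t\in I_k$ if $\chi_k$ is active and the path is at $\chi_k$. Let $\alpha=1/256$.

**Definition 2.** The vector $p$ is *$(n,M,L,H)$-trackable* if, for some candidates and windows, a ranking expert can be chosen as a function of the targets and the activity sequence so that it makes, in expectation, at least $(1/n+\alpha)ML$ hits and at most $H$ handovers.

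**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. If $p$ is $(n,M,L,H)$-trackable, then every algorithm, even one given the activity sequence in advance, has $R\ge c_0G(nM,ML)-E_sH$ on some energy sequence.*

*Proof.* See Appendix A.

The goal is therefore to make $nM$ large.

### B. Equal Activity Probabilities

If each target names the next one as its backup, an outage moves the expert along the list. This handles $\Omega(N)$ windows.

**Proposition 2.** *Let $N$ exceed a sufficiently large absolute constant. Let $n=N-1$, $1\le M\le n/64$, $T\ge4M^2$ and $L=\lceil T/(2M)\rceil$. The vector with all $p_a=1-1/L$ is $(n,M,L,3M)$-trackable.*

*Proof.* See Appendix B.

### C. The Delay-Line Network

To handle nearly $N^2$ windows, the expert must use entries deep in its rankings, and these matter only for rarely active SBSs. Few such SBSs are active at once, and moving to one of them erases the expert's memory. A single move therefore cannot select one of $\Omega(N)$ destinations.

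We let the expert make $\log n$ binary choices and record them in the *time* at which it arrives at a fixed SBS. Random activity then converts the arrival time into a destination.

Let $\kappa\ge2$, $D\ge8$, $n=2^D\le N/7$ and $L\ge16n$. Choose the integer $h$ with $n/(2D)<2^h\le n/D$, and set

$$\lambda=\ln(16D),\qquad\theta=\max\Big\{\frac1\kappa,\frac{2D\lambda}n\Big\},\qquad m=\lceil\lambda/\theta\rceil.$$

Then $\theta\le1/2$, $\lambda\le m\theta\le2\lambda$ and $m\le n/D$.

A *random tree* is a complete binary tree of SBSs. Left children are active with probability $1/2$, while the root and the right children are always active. Each internal node ranks its left child first and its right child second. An expert at the root therefore descends one level per slot to a uniformly random leaf.

The network has the following parts. Each ranking is specified down to its first always-active SBS, after which the order is irrelevant.

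1. **Candidates.** The SBSs $w_1=a_0,w_2,\dots,w_n$ are active with probability $1-1/L$. Candidate $w_j$ ranks itself first and the root $r_0$, defined next, second.
2. **Layers $i=0,\dots,D-1$.** Layer $i$ has three components.
   - A random tree of depth $h$ has root $r_i$. Its leaves are called *rows*.
   - A set $C_i$ of $m$ *columns* has activity probability $\theta$. Row $b$ first ranks a set $A_b\subseteq C_i$, in order of index, and then $r_{i+1}$.
   - A *delay line* consists of $2^i-1$ always-active SBSs. Each column ranks the start of the line first, each SBS of the line ranks its successor first, and the last ranks $r_{i+1}$ first. For $i=0$ the columns lead directly to $r_1$.
3. **Exit tree.** A random tree of depth $D$ has root $r_D$ and leaves $z_1,\dots,z_n$. Leaf $z_j$ ranks $w_j$ first and $r_0$ second.

These parts use at most $n+(2n+n+n)+2n=7n$ SBSs. Any remaining SBSs are always active and are never visited by the expert. All probabilities lie in $[1/\kappa,1]$. Only the sets $A_b$ are chosen in hindsight.

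**Proposition 3.** *Suppose that $4$ divides $L$, $ML\le T$ and $1\le M\le n/(64D^2\lambda\theta)$. Then the delay-line network is $(n,M,L,3nT/L)$-trackable.*

*Proof.* See Appendix C.

## V. Contextual Regret

In the contextual regret of [1], the benchmark uses the UE's previous SBS instead of its own. With $\ell_t(a)=E_t(a)+E_s\mathbf 1\{a\ne a_{t-1}\}$, it equals

$$R_C=\mathbb E\max_{e\in\mathcal E}\sum_{t:\,\mathcal N_t\ne\emptyset}\Big[\ell_t(a_t)-\ell_t\big(\sigma_{e,a_{t-1}}(\mathcal N_t)\big)\Big].$$

The next algorithm applies the estimator of [7] and [12], with implicit exploration [13], separately for each previous SBS.

**Algorithm 2.** Put $\eta=\sqrt{2\ln N/T}$ and $u_t=\ell_t/2$. For a set $S$ and $a\in S$, let

$$\pi_t(a\mid S)\propto\exp\Big(-\eta\sum_{s<t:\ a_{s-1}=a_{t-1}}\hat u_s(a)\Big),$$

and let $\pi_t(a\mid S)=0$ for $a\notin S$. Let $\bar\pi_t(a)$ be the mean of $\pi_t(a\mid S)$ when $S$ is drawn from the activity distribution. Select $a_t\sim\pi_t(\cdot\mid\mathcal N_t)$ and put

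$$\hat u_t(a)=\frac{u_t(a)\mathbf 1\{a_t=a\in\mathcal N_t\}}{\bar\pi_t(a)+\eta}.$$

**Theorem 3.** *Let $E_s\in[0,1]$. For every known $p$, Algorithm 2 has $R_C\le10N\sqrt{T\ln N}$. If $N\ge3$ and all $p_a=1/N$, every algorithm has $R_C\ge c\min\{T,N\sqrt T\}$ on some energy sequence.*

*Proof.* See Appendix F.

The contextual bound in [1] is the larger of its two bounds. The worst-case rates are in the opposite order.

## VI. Conclusions

Against the best ranking expert in hindsight, the worst i.i.d. network of spread $\kappa$ behaves, up to logarithms, like a switching-cost bandit with $N^2\min\{\kappa,N\}$ arms. With known activity probabilities, the contextual benchmark behaves like a bandit with $N^2$ arms and no switching cost.

Our hard probabilities for $R$ depend on the horizon, so Theorem 1 does not describe a fixed $p$ as $T\to\infty$. Nor does it apply to the weaker benchmark in which the expert is chosen before the activity is drawn. Finally, Algorithm 1 takes exponential time and serves only to identify the minimax rate.

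## Appendix A: Proof of Proposition 1

The noise process and divergence calculation follow Dekel et al. [2]. The power $2/3$ of the logarithm agrees with the sharp fixed-arm bound of [4]. We give a full proof because our expert hits in only a small fraction of the slots.

**Energies.** Outside the windows, all energies are zero. In window $k$, number the slots $1,\dots,L$, and let $E_t(a)$ be

$$\tfrac12+W_t-\epsilon\mathbf 1\{a=\chi_k\}$$

clipped to $[0,1]$. Here $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$. The $\xi_t$ are centered Gaussians of variance $v$, independent across slots and windows and of everything else.

Put $g=\lfloor\log L\rfloor+1$ and $\beta=\sqrt{\alpha^3/768}$. We use one of two choices.

(i) $\rho(t)=0$, $v=\alpha/64$ and $\epsilon=\min\{1/4,\beta\sqrt{n/L}\}$.

(ii) For $E_s>0$: $\rho(t)$ is $t$ minus the largest power of two dividing $t$, $v=\alpha/(64g)$, and $\epsilon=\min\{1/4,\beta(E_sn/(Lg^2))^{1/3}\}$.

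In case (ii), $W_t$ is a sum of at most $g$ Gaussians. Also, each slot lies in at most $g$ of the intervals $(\rho(t),t]$, since these are distinct dyadic intervals.

**The expert.** In both cases $\operatorname{Var}W_t\le\alpha/64$, so $\Pr(|W_t|>1/4)\le\alpha/4$. Compared with any other SBS, a hit saves between $0$ and $\epsilon$, and it saves exactly $\epsilon$ if $|W_t|\le1/4$. The expert of Definition 2 is independent of the noise. Its expected saving is thus at least

$$\epsilon(1-\alpha/4)(1/n+\alpha)ML\ge\epsilon(1/n+3\alpha/4)ML.\tag{1}$$

**The UE.** We claim that in each window

$$\mathbb E[\epsilon\cdot\text{hits}-E_s\cdot\text{handovers}]\le\epsilon(1/n+\alpha/4)L.\tag{2}$$

Condition on the activity sequence, the algorithm's random seed and the other windows. Each $a_t$ in this window is then a function of the earlier values $O_s=W_s-\epsilon\mathbf 1\{a_s=\chi_k\}$. We record $O_s$ even in empty slots.

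In case (ii), modify the algorithm to stay where it is, regardless of activity, after $B=\lfloor\epsilon L/E_s\rfloor$ handovers between slots of the window. Whenever this changes the path, the quantity inside the expectation in (2) is negative for the original algorithm. In case (i), make no modification. It now suffices to show that the resulting algorithm spends at most $(1/n+\alpha/4)L$ slots at $\chi_k$ in expectation.

Let $Q_j$ be the law of $(O_t)$ given $\chi_k=w_j$, and let $Q_0$ be its law when $O_t=W_t$. Let $\Delta_j$ count the slots $t$ with $\mathbf 1\{a_t=w_j\}\ne\mathbf 1\{a_{\rho(t)}=w_j\}$, where the indicator at local time $0$ is zero. Given the past, $O_t$ is Gaussian with variance $v$ under both laws. Its two means differ by $\epsilon$ in the counted slots and agree otherwise. The chain rule gives

$$\mathrm{KL}(Q_0\|Q_j)=\frac{\epsilon^2}{2v}\,\mathbb E_{Q_0}\Delta_j.$$

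In case (i), $\sum_j\Delta_j\le L$ and $\epsilon^2L\le\beta^2n$.

In case (ii), the $n$ indicators change at most $2B+1$ times in total, so $\sum_j\Delta_j\le g(2B+1)$. Moreover $B\epsilon^2g^2\le\beta^3n$, and $\epsilon^2g^2\le\beta^2(ng/L)^{2/3}\le\beta^2n$.

In either case,

$$\frac1n\sum_j\mathrm{KL}(Q_0\|Q_j)\le\frac{96\beta^2}\alpha=\frac{\alpha^2}8.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $Q_0$ and $Q_j$ is at most $\alpha/4$. Under $Q_0$, the times spent at the $n$ candidates sum to at most $L$. This proves (2).

By (1) and (2), the regret averaged over the random energies is at least $\alpha\epsilon ML/2-E_sH$. The energies are independent of the activity, so some fixed sequence gives at least this much. Taking the larger choice of $\epsilon$ and using $g\le2\log T$ completes the proof. ∎

## Appendix B: Proof of Proposition 2

The candidates are all SBSs except $a_0$. Divide the horizon into consecutive intervals $J_0,I_1,J_1,\dots,J_{M-1},I_M$. All have length $L$ except $J_0$, whose length $T-(2M-1)L$ lies in $[1,L]$ because $T\ge4M^2$.

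A candidate *fits* $k$ if it is active throughout $J_{k-1}\cup I_k$ and, when $k<M$, is inactive in some slot of $J_k$. Since $L\ge2$, this has probability at least

$$(1-1/L)^{2L}\big(1-(1-1/L)^L\big)\ge1/32.$$

Let $F$ be the event that at least $M$ candidates fit each $k$. A Chernoff bound gives $\Pr(F^c)\le M\exp(-n/256)\le1/128$ for large $N$.

Call $k$ *good* if $\chi_k$ fits $k$ and differs from all other targets. On $F$, put $b_k=\chi_k$ for good $k$. Choose the remaining $b_k$ greedily so that $b_k$ fits $k$ and $b_1,\dots,b_M$ are distinct.

Let $a_0$ rank $b_1$ first. Let $b_k$ rank itself first and, for $k<M$, rank $b_{k+1}$ second. This expert moves to $b_1$ in slot $1$. It then moves from $b_k$ to $b_{k+1}$ at the first outage of $b_k$ in $J_k$. Hence it is at $b_k$ throughout $I_k$ and makes $M$ handovers. For $n\ge256$, it hits in all of $I_k$ with probability at least

$$\tfrac1{32}\cdot\tfrac{63}{64}-\tfrac1{128}>\tfrac1{128}\ge\tfrac1n+\alpha.$$

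On $F^c$, use a fixed expert in which every SBS ranks itself first. Its unconditional expected number of handovers is at most $T/L\le2M$. The expected total is therefore at most $3M$. ∎

## Appendix C: Proof of Proposition 3

Take $I_k=\{(k-1)L+1,\dots,kL\}$.

**Trips.** Call the expert *parked* when it is at some $w_j$ or $z_j$. In the next slot it is at $w_j$ if $w_j$ is active. Otherwise it is at $r_0$, and we say that a *trip* starts in that slot.

During a trip, let $y_i=1$ if the expert enters a column of layer $i$, and let $y_i=0$ otherwise. Moving from $r_i$ to $r_{i+1}$ takes $h+1+y_i2^i$ slots. A trip starting in slot $s$ therefore reaches $r_D$ in slot

$$s+D(h+1)+y,\qquad y=\sum_iy_i2^i\in\{0,\dots,n-1\}.$$

Since $D(h+2)\le D^2\le n$, it parks at an exit leaf before slot $s+2n$. Counting the final move to a candidate, each trip causes at most $3n$ handovers.

**Planned delays.** Let $Z_u$ be the leaf reached by a descent that is at $r_D$ in slot $u$. It depends only on the activity of the depth-$j$ nodes in slot $u+j$, for $1\le j\le D$. Different values of $u$ involve disjoint variables, so the $Z_u$ are independent and uniform.

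Call $s$ *early* if it lies in the first quarter of a window $I_k$. For early $s$, the *plan* is the least $y\in\{0,\dots,n-1\}$ such that $Z_{s+D(h+1)+y}$ is the leaf leading to $\chi_k$. Such a $y$ fails to exist with probability $(1-1/n)^n<3/8$. In that case, and for every $s$ that is not early, the plan is $0$.

**Choosing the sets $A_b$.** We generate the path forward in time and label row–column pairs permanently as *accepted* or *rejected*. Suppose that the path is at row $b$ of layer $i$ in slot $t-1$, and let $S=C_i\cap\mathcal N_t$.

- Label every unlabeled pair $(b,a)$ with $a\in S$. Accept it if bit $i$ of the current trip's plan is $1$, and reject it otherwise.
- Move to the lowest-indexed $a\in S$ with $(b,a)$ accepted. If there is none, move to $r_{i+1}$.

At the end, let $A_b$ be the set of columns accepted for $b$. At each visit to $b$, all its pairs with active columns were labeled before the move. The ranking expert with these final sets therefore follows exactly the generated path. A visit produces the planned bit whenever $S$ is nonempty and none of its pairs with $b$ was labeled earlier.

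**Probability that a trip starts.** Let $\mathcal F_t$ be generated by the targets, the entire activity sequence of the exit tree, and the activity of all other SBSs up to slot $t$. The plans are $\mathcal F_0$-measurable, and the generated path and labels are adapted. Let $U_s$ be the event that a trip starts in slot $s$. Then

$$\Pr(U_s\mid\mathcal F_{s-1})=\tfrac1L\,\mathbf 1\{\text{parked in slot }s-1\}.\tag{3}$$

In particular, the expected number of handovers is at most $3nT/L$. An expert that is not parked has started a trip within the last $2n$ slots, which has probability at most $2n/L\le1/8$. Hence $\Pr(U_s)\ge7/(8L)$.

**Probability that a trip follows its plan.** Fix an early slot $s\in I_k$. Let $\Lambda_i$ be the number of pairs labeled in layer $i$ before slot $s$. By (3), at most $M$ trips start before $s$ in expectation. Each visits one row of layer $i$ and labels at most $m\theta\le2\lambda$ pairs there in conditional expectation. Thus $\mathbb E\Lambda_i\le2\lambda M$.

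On $U_s$, layer $i$ still has $\Lambda_i$ labels when the trip reaches $r_i$. Conditionally on the history at that stopping time, the row is uniform among $2^h$ rows, and each column is then active independently with probability $\theta$. So bit $i$ is wrong with conditional probability at most

$$(1-\theta)^m+\theta2^{-h}\Lambda_i.$$

Because $\Lambda_i$ is $\mathcal F_{s-1}$-measurable, (3) gives

$$\Pr(U_s\text{ and some bit is wrong})\le\frac DL\Big(\exp(-\lambda)+2\lambda M\theta2^{-h}\Big)\le\frac1L\Big(\frac1{16}+\frac{4D^2\lambda\theta M}n\Big)\le\frac1{8L}.$$

Again by (3), the probability that $U_s$ occurs and no suitable delay exists is at most $3/(8L)$. Therefore a trip starts in slot $s$ and ends at the leaf of $\chi_k$ with probability at least

$$\frac{7-1-3}{8L}\ge\frac1{4L}.\tag{4}$$

**Hits.** Let $U'_s$ be the event that the trip in (4) occurs and $\chi_k$ is active from slot $s+1$ to the end of $I_k$. The event in (4) does not depend on the activity of candidates after slot $s$. Hence

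$$\Pr(U'_s)\ge\frac{(1-1/L)^L}{4L}\ge\frac1{16L}.$$

On $U'_s$, this trip is the last to start in $I_k$. The events $U'_s$ for the $L/4$ early slots of $I_k$ are therefore disjoint, and their union has probability at least $1/64$. On this union the expert hits throughout the second half of $I_k$, because $L/4+2n\le L/2$. The expected number of hits is at least $ML/128\ge(1/n+\alpha)ML$. ∎

## Appendix D: Proof of Theorem 1

The function $G$ is nondecreasing in both arguments. It satisfies $G(\gamma x,\gamma u)=\gamma G(x,u)$, and $G(x,T)=T$ for $x\ge T$. Consequently,

$$nM\ge\gamma\min\{x,T\}\ \text{ and }\ ML\ge\gamma T\quad\Longrightarrow\quad G(nM,ML)\ge\gamma G(x,T).\tag{5}$$

Fix $K\ge32$ with $c_0\sqrt{K/2}\ge12$, and a sufficiently large absolute constant $N_0$.

Suppose first that $N<N_0$ or $T<KN$. Let all SBSs be always active. This network is $(N,1,T,1)$-trackable, since an expert can go directly to the single target. For $T\ge T_0$ we have $c_0G(N,T)\ge c_0\sqrt T\ge2$, so Proposition 1 gives $R\ge c_0G(N,T)/2$. Also $N\ge c\min\{N^3,T\}$ in this case, and (5) proves both claims.

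Otherwise, set $M=\min\{M_0,\lfloor T/(Kn)\rfloor\}$ with the following choices.

- If $\kappa<2$, use Proposition 2 with $n=N-1$, $M_0=\lfloor n/64\rfloor$ and $L=\lceil T/(2M)\rceil$. Then $nM_0\ge cN^2\ge cd/2$.
- If $\kappa\ge2$, use Proposition 3. Let $n$ be the largest power of two not exceeding $N/7$, let $M_0=\lfloor n/(64D^2\lambda\theta)\rfloor$, and let $L=4\lfloor T/(4M)\rfloor$. Since $1/\theta\ge\min\{\kappa,n\}/(2D\lambda)$ and $\lambda^2=O(D)$, we have $nM_0\ge cd/\log^4N$.

In both cases $M\ge1$ when $N_0$ is large, and $T\ge KnM$. It follows that $T/2\le ML\le T$ and $L\ge Kn/2$, and that the hypotheses of the relevant proposition hold. The handover bound is $H\le6nM$, while

$$c_0G(nM,ML)\ge c_0M\sqrt{nL}\ge12nM.$$

Proposition 1 now gives $R\ge c_0G(nM,ML)/2$. Since $nM\ge c\min\{nM_0,T\}$, the theorem follows from (5). ∎

## Appendix E: Proof of Theorem 2

We use the standard exponential weights inequality [14, proof of Theorem 3.1]. For nonnegative loss vectors $Y_l$ on a finite set $\mathcal A$, and $q_l\propto\exp(-\eta\sum_{j<l}Y_j)$,

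$$\sum_l\langle q_l,Y_l\rangle-\min_{e\in\mathcal A}\sum_lY_l(e)\le\frac{\ln|\mathcal A|}\eta+\frac\eta2\sum_l\langle q_l,Y_l^2\rangle.\tag{6}$$

**Regret against $\mathcal E_\nu$.** Condition on the activity sequence, which fixes every expert's path. Given the earlier batches, $a_t$ has law $P_t$ in each nonempty slot. Thus $X_t(e)$ is an unbiased estimate of the payment of $e$, and

$$\mathbb E\langle q_l,X_t^2\rangle\le2\sum_e\frac{q_l(e)}{P_t(a^e_t)}+2\le4|\mathcal N_t|.$$

By Cauchy–Schwarz, $Y_l^2\le\tau\sum_tX_t^2$, where the sum is over batch $l$. The UE pays what the sampled expert pays, plus at most one handover in each batch after the first. Apply (6) and average over the activity. The regret against the best member of $\mathcal E_\nu$ in hindsight is at most

$$\frac{\nu N\ln N}\eta+2\eta\tau\mu T+\frac{E_sT}\tau=\sqrt{8\tau VT}+\frac{E_sT}\tau\le3\sqrt{VT}+4(E_sV)^{1/3}T^{2/3}.$$

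This proves (a), and also the regret bound in (b) when $\nu=N$.

**Short prefixes suffice.** Let $\nu<N$ in case (b). Say that a ranking $\sigma$ *uses* $a$ if $\sigma(\mathcal N_t)=a$ for some $t\le T$. Suppose that some ranking uses $\nu$ SBSs $b_1,\dots,b_\nu$, listed from highest to lowest, in slots $t_1,\dots,t_\nu$. These slots are distinct, and $b_i\notin\mathcal N_{t_j}$ whenever $i<j$. By a union bound over the SBSs and slots, this has probability at most

$$(NT)^\nu\exp\big(-p_{\min}\nu(\nu-1)/2\big)\le(NT)^{-\nu}\le\frac1{2T}.$$

Outside this event, take any ranking, move the SBSs it uses to the front in their existing order, and sort the rest by index. None of its choices on $\mathcal N_1,\dots,\mathcal N_T$ changes. Every expert therefore has the same path as some member of $\mathcal E_\nu$. The exceptional event adds at most $2T/(2T)=1$ to the regret.

Finally, $\nu\le\min\{N,6\ln(NT)/p_{\min}\}$ gives the stated bound on $V$. ∎

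## Appendix F: Proof of Theorem 3

**Upper bound.** Let $x^e_t(a)$ be the probability that $\sigma_{e,a_{t-1}}$ selects $a$ from a freshly drawn active set. In empty slots, read $u_t(a_t)$ and $u_t(\sigma(\mathcal N_t))$ as zero. Half the realized regret against $e$ equals

$$\begin{aligned}&\sum_t\big[u_t(a_t)-\langle\bar\pi_t,\hat u_t\rangle\big]+\sum_t\langle\bar\pi_t-x^e_t,\hat u_t\rangle\\&\quad+\sum_t\langle x^e_t,\hat u_t-u_t\rangle+\sum_t\big[\langle x^e_t,u_t\rangle-u_t(\sigma_{e,a_{t-1}}(\mathcal N_t))\big].\end{aligned}$$

We bound the expected maximum over $e$ of each sum. Given the history before slot $t$, the vectors $u_t$, $\bar\pi_t$ and $x^e_t$ are fixed, and $\hat u_t(a)$ has mean at most $1$.

The first sum equals $\eta\sum_{t,a}\hat u_t(a)$, so it contributes at most $\eta NT$.

For the second, fix $b$ and a nonempty set $S$. Apply (6) on $S$, over the slots with $a_{t-1}=b$, and compare with $\sigma_{e,b}(S)$. Average over $S$ and sum over $b$. Since $\bar\pi_t(a)\hat u_t(a)\le1$, the contribution is at most $N\ln N/\eta+\eta NT/2$.

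For the third, put $z=\eta u_t(a)\mathbf 1\{a_t=a\in\mathcal N_t\}/\bar\pi_t(a)$. Then $\eta\hat u_t(a)\le z/(1+z)\le\ln(1+z)$. So $\exp(\eta\hat u_t(a))$ has conditional mean at most $1+\eta u_t(a)\le\exp(\eta u_t(a))$. Consequently,

$$\Delta_{b,a}=\sum_{t:\,a_{t-1}=b}\big(\hat u_t(a)-u_t(a)\big)$$

satisfies $\mathbb E\exp(\eta\Delta_{b,a})\le1$. The third sum is at most $\sum_b\max\{0,\max_a\Delta_{b,a}\}$, whose mean is at most $N\ln(N+1)/\eta\le2N\ln N/\eta$.

For each $e$, the fourth sum is a martingale whose increments have conditional range at most $1$. Hoeffding's lemma and $\ln|\mathcal E|\le N^2\ln N$ bound its expected maximum by $N\sqrt{T\ln N/2}$.

The four contributions total less than $5N\sqrt{T\ln N}$, as required.

**Lower bound.** Let the energies be independent fair bits. Fix disjoint sets $S_1,S_2,S_3$ of $\lfloor N/3\rfloor$ SBSs each. For $b\in S_1$ and $a\in S_2$, call an even slot $t$ *marked for $(b,a)$* if $\mathcal N_{t-1}=\{b\}$ and $\mathcal N_t=\{a,a'\}$ for some $a'\in S_3$. This has probability at least $c/N^2$, and it forces $a_{t-1}=b$. Let $\Gamma_{b,a}$ be the sum of $E_t(a')-E_t(a)$ over these slots.

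Let every SBS rank itself first. Let $b\in S_1$ next rank the SBSs $a\in S_2$ with $\Gamma_{b,a}>0$, then $S_3$, and then the rest. This benchmark pays for a handover only when the UE must.

The UE's expected service energy is $1/2$ in every nonempty slot. The same holds for the benchmark in each unmarked nonempty slot. Indeed, given the activity, its choice there depends only on the algorithm's seed, earlier energies and energies in marked slots. In the marked slots, it saves $\sum_{b,a}\max\{\Gamma_{b,a},0\}$ compared with always choosing the active member of $S_3$. By symmetry, the average regret is at least $\frac12\sum_{b,a}\mathbb E|\Gamma_{b,a}|$.

Each $\Gamma_{b,a}$ is a sum of $\lfloor T/2\rfloor$ independent symmetric variables in $\{-1,0,1\}$. Its variance $s$ is at least $cT/N^2$, and its fourth moment is at most $s+3s^2$. Hölder's inequality gives

$$\mathbb E|\Gamma_{b,a}|\ge\frac{s^{3/2}}{\sqrt{s+3s^2}}\ge\tfrac12\min\{s,\sqrt s\}.$$

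Summing over the $\lfloor N/3\rfloor^2$ pairs gives $c\min\{T,N\sqrt T\}$ on average, and hence for some fixed energy sequence. ∎
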